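\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\supp}{supp}

\title{The price of the Mangasarian-Fromovitz constraint qualification in bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Duality-based reformulations of bilevel programs were introduced in the hope of combining the Mangasarian-Fromovitz constraint qualification (MFCQ) with strong stationarity guarantees. We determine how much of this is possible for arbitrary smooth descriptions of the bilevel constraint, with any number of extra variables. At a nondegenerate point with $k$ biactive lower-level constraints, the multipliers have $4^k$ sign patterns, and M-stationarity allows one of them. We prove that every relaxation, smoothing or penalty scheme with weakly stationary limits produces at least $2^k$ patterns. This holds if the subproblems are solved to any positive tolerance, and also for exact KKT points if they satisfy the MFCQ and have bounded extra variables. Hence no such scheme guarantees M-stationarity. The bound is attained only by the patterns of C-stationarity. The Wolfe relaxation attains it and the Mond-Weir relaxation does not. For exact reformulations satisfying the MFCQ, the sharp bound is $3^k$, and it is $4^k$ if local minimizers are preserved. Finally, for compact feasible sets, a definable reformulation of the last kind exists if and only if each component of the feasible set is a normal pseudomanifold with boundary. This fails for a linear bilevel program in three variables.

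\vspace{4pt}\noindent{\bf Keywords.}
Bilevel program, MPCC, constraint qualification, relaxation method, C-stationarity, Wolfe duality, Mond-Weir duality.

\vspace{4pt}\noindent{\bf 2020 Mathematics Subject Classification.} 90C30, 90C33, 90C46, 58E05.

\section{Introduction}
We study what can be gained by turning the bilevel program
\[
{\rm(BP)}\qquad \min\ F(x,y)\quad\mbox{s.t.}\quad (x,y)\in\Omega,\ \ y\in S(x)
\]
into standard nonlinear programs. Here $x\in\R^n$, $y\in\R^m$, and $S(x)$ is the set of minimizers of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad\mbox{s.t.}\quad g(x,y)\le0 .
\]
We write $v=(x,y)$ and $L=f+u^Tg$, and let $\cF$ be the feasible set of BP. The functions $f$ and $g$ are $C^2$, and an \emph{objective} $F$ is any $C^1$ function of $v$.

When the lower level is convex, the classical route is through its Karush-Kuhn-Tucker (KKT) conditions:
\[
{\rm(MPCC)}\qquad \min\ F(v)\quad\mbox{s.t.}\quad v\in\Omega,\ \ \nabla_yL(v,u)=0,\ \ 0\le u\perp g(v)\le0 .
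\]
This problem violates the MFCQ everywhere. Li, Lin, Zhang and Zhu \cite{LLZZ} and Li, Lin and Zhu \cite{LLZ} proposed to use lower-level Wolfe and Mond-Weir duality instead. Their problems minimize $F(x,y)$ subject to $v\in\Omega$, $g(x,y)\le0$, $\nabla_zL(x,z,u)=0$, $u\ge0$, and
\begin{align*}
{\rm WDP}(t):&\qquad f(x,y)-L(x,z,u)\le t,\\
{\rm MDP}(t):&\qquad f(x,y)-f(x,z)\le t,\quad u^Tg(x,z)\ge0 ,
\end{align*}
respectively. The value $t=0$ gives a reformulation, and $t\downarrow0$ gives a relaxation method. Three properties are pursued in \cite{LLZ}: global and local equivalence to BP, the MFCQ, and KKT points that yield strongly stationary points. Each is obtained under separate hypotheses or for an example. Dempe and Mehlitz \cite{DM} later showed that these reformulations typically violate the MFCQ as well.

Relaxations of MPCC have a similar history. The method of Scholtes \cite{Sch} converges to C-stationary points, which can be maximizers. The methods in \cite{KDB,KS13} converge to M-stationary points, but Kanzow and Schwartz \cite{KS15} found that they lose this property when the subproblems are solved inexactly. Recently, Bai, Zeng and Zhang \cite{BZZ} proved C-stationarity for a gap function reformulation of BP, and reached M-stationarity by keeping exact complementarity in the subproblems. Each of these results concerns particular formulas. They leave open whether some better formula, perhaps with many more variables, has all the desired properties. The difficulty is visible in one dimension.

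\begin{ex}\label{ex1}
Let $\Omega=\R^2$ and $S(x)=\arg\min\{\frac12(y-x)^2:y\ge0\}=\{\max(x,0)\}$. The constraints of MDP$(t)$ are
\[
\tfrac12(y-x)^2-\tfrac12(z-x)^2\le t,\quad -y\le0,\quad uz\le0,\quad z-x-u=0,\quad u\ge0 .
\]
The extended version eMDP$(t)$ of \cite{LLZ} is the same problem here.

Take $F=x$ and $r=\sqrt{2t}$. Then $(x,y,z,u)=(-r,0,-r,0)$ is a KKT point with multipliers $(1/r,1,0,0,0)$. These points tend to the origin, although $F$ is strictly monotone along $\cF$.

Take $F=x-2y$ and $r=\sqrt{2t/3}$. Then $(-r,r,0,r)$ is a KKT point with multipliers $(1/r,0,1/r,0,0)$. These points also tend to the origin, which is now the global maximizer, since $F=-|x|$ on $\cF$.
\end{ex}

Either failure can be removed by changing the method. We prove that no smooth scheme with weakly stationary limits removes both. More generally, at a nondegenerate point with $k$ biactive lower-level constraints, the best attainable guarantees are as follows.
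\begin{center}
\begin{tabular}{lcc}
\hline
Class of methods & Stationarity & Sign patterns\\
\hline
All schemes (Definition \ref{scheme}) & C & $2^k$\\
Exact, MFCQ, bounded extra variables & A & $3^k$\\
Exact, MFCQ, local minimizers preserved & weak & $4^k$\\
\hline
\end{tabular}
\end{center}
The first row is the main result. We also characterize, with no convexity or nondegeneracy assumption, the bilevel programs for which the third class contains a definable member.

The closest earlier work is the following. Jongen, R\"uckmann and Shikhman \cite{JRS} showed that the topology of the level sets of an MPCC changes at nondegenerate C-stationary points. L\"ammel and Shikhman \cite{LS} showed that the Scholtes relaxation generically approximates each such point. These facts do not transfer to problems with extra variables, whose topology is arbitrary; the second model in Remark \ref{sharp} avoids the maximizer in Example \ref{ex1}. Stein \cite{Stein} gave a regular lifting of MPCC whose critical points correspond to weakly stationary points. Levin, Kileel and Boumal \cite{LKB} proved that a lift preserves local minimizers exactly when it is open, and that a lift by a manifold can preserve stationary points only where the tangent cone is a subspace. Section \ref{exact} is close in spirit to the latter result. Our use of relative homology to force critical points is inspired by the Conley index \cite{Con} and by microlocal Morse theory \cite{KaS}, but only singular homology is needed.

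Section \ref{pre} fixes the definitions. Section \ref{main} proves the lower bound, and Section \ref{wolfe} shows that WDP$(t)$ attains it. Section \ref{exact} treats exact reformulations, and Section \ref{exist} gives the existence theorem. Section \ref{concl} concludes. Two lemmas are proved in the Appendix.

\section{Preliminaries}\label{pre}

\subsection{Stationarity at kinks}
Let $(v,u)$ be feasible to MPCC with $v\in\operatorname{int}\Omega$, and put $I_{00}=\{i:g_i(v)=0=u_i\}$. The point is \emph{weakly stationary} if there are $\lambda^L,\lambda^g,\lambda^u$ with
\begin{equation}\label{weak}
\begin{gathered}
\nabla F(v)+\nabla_v(\nabla_yL)(v,u)\lambda^L+\nabla g(v)\lambda^g=0,\qquad \nabla_yg(v)^T\lambda^L=\lambda^u,\\
\lambda_i^gg_i(v)=0,\qquad \lambda_i^uu_i=0\qquad\mbox{for all }i .
\end{gathered}
\end{equation}
The stronger concepts add a condition for each $i\in I_{00}$:
\begin{itemize}
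\item A-stationarity: $\lambda_i^g\ge0$ or $\lambda_i^u\ge0$;
\item C-stationarity: $\lambda_i^g\lambda_i^u\ge0$;
\item M-stationarity: $\lambda_i^g\lambda_i^u=0$, or both are positive;
\item strong stationarity: both are nonnegative.
\end{itemize}
MPCC-LICQ means that the components of $\nabla_yL$, the active $g_i$ and the vanishing $u_i$ have linearly independent gradients with respect to $(v,u)$.

\begin{defi}
Let $f(x,\cdot)$ and all $g_i(x,\cdot)$ be convex. A point $\bar v\in\cF\cap\operatorname{int}\Omega$ is a \emph{kink of order} $k\ge1$ if the active gradients $\nabla_yg_i(\bar v)$ are linearly independent and, at the unique multiplier, MPCC-LICQ holds and $|I_{00}|=k$.
\end{defi}

For instance, the origin is a kink of order $k$ if the follower projects $x\in\R^k$ onto $\R^k_+$. The lower bound uses only the following local form of $\cF$.

\begin{defi}
Let $\cI$ be a finite set and $\Delta$ a nonempty family of its subsets that is closed under taking subsets. A point $\bar v$ is a \emph{corner of type} $\Delta$ if there is a $C^1$-diffeomorphism $(c,s,e)$ from an open neighborhood $U$ of $\bar v$ onto $\R^{n+m}$, with $c=(c_j)_{j\in\cI}$, that sends $\bar v$ to $0$ and satisfies
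\[
\cF\cap U=\{c\ge0,\ \supp c\in\Delta,\ e=0\}.
\]
A point of $\cF\cap U$ is \emph{weakly stationary} if $\nabla_sF=0$ and $\partial F/\partial c_j=0$ for all $j\in\supp c$ there.
\end{defi}

Local coordinates suffice, and $U$ can be taken arbitrarily small. Indeed, a small product of intervals (for the $c_j$) and balls (for $s$ and $e$) can be \emph{stretched} onto the whole space, radially in each factor, by a diffeomorphism that is the identity near $0$.

\begin{lema}\label{chart}
A kink of order $k$ is a corner for which $\cI$ consists of $k$ pairs $\{i,i'\}$, $i\in I_{00}$, and $\Delta$ consists of the sets containing no pair. On $\cF\cap U$, the two notions of weak stationarity agree, with $\lambda_i^g=\partial F/\partial c_i$ and $\lambda_i^u=\partial F/\partial c_{i'}$.
\end{lema}

\begin{proof}
Let $I$ be the active set at $\bar v$, let $A(v)=\nabla_yg_I(v)$, and let the columns of $B$ be a basis of $\ker A(\bar v)^T$. Near $\bar v$, membership in $\cF$ is equivalent to the lower-level KKT conditions with $u_i=0$ for $i\notin I$. The equation $\nabla_yL=0$ splits into $A^T\nabla_yL=0$ and $B^T\nabla_yL=0$. The equations $u_i=0$ $(i\notin I)$ and $A^T\nabla_yL=0$ define the graph of a $C^1$ map $u=\hat u(v)$. By MPCC-LICQ, the other active constraints have independent differentials on this graph. So the functions
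\[
c_i=-g_i,\quad c_{i'}=\hat u_i\quad(i\in I_{00}),\qquad e=\big(B^T\nabla_yL(v,\hat u(v)),\ g_{I\setminus I_{00}}(v)\big)
\]
can be completed to coordinates, and $\cF$ has the stated form. System \eqref{weak} expresses $dF$ as a combination of the differentials of the active constraints, in which $d(-g_i)$ and $du_i$ have the coefficients $\lambda_i^g$ and $\lambda_i^u$. Restricting to the graph removes exactly the span of the equations that define it. This proves the second claim.
\end{proof}

Suppose that a corner $\bar v$ is weakly stationary for $F$ and that all $\partial F/\partial c_j(\bar v)$ are nonzero. The \emph{pattern} of $F$ is then
\[
J=\{j\in\cI:\ \partial F/\partial c_j(\bar v)<0\}.
\]
We call $F$ a \emph{test objective} if, in addition, $s^T\nabla_sF(0,s,0)>0$ for small $s\ne0$. An example is $\sum_{j\notin J}c_j-\sum_{j\in J}c_j+\|s\|^2$.

A kink of order $k$ has $4^k$ patterns. A-stationarity allows the $3^k$ sets containing no pair, and C-stationarity allows the $2^k$ unions of pairs. M-stationarity allows only $J=\emptyset$. Every other pattern has a feasible direction of descent.

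\subsection{Single-level models and schemes}
A \emph{model} is a nonlinear program in $\omega=(v,w)$, with any finite number of extra variables $w$, of the form
\[
\min\ F(v)+P(\omega)\quad\mbox{s.t.}\quad G(\omega)\le0,\ \ E(\omega)=0 .
\]
Here $P\ge0$, $G$ and $E$ are $C^1$. They may depend on $f$, $g$ and $\Omega$ in any way, but not on $F$. Let $M$ be the feasible set and $\pi(\omega)=v$. In Sections \ref{main}--\ref{exact} everything is local: only points with $v\in U$ are considered. The model is called
\begin{itemize}
\item \emph{regular} if the MFCQ holds at every point of $M$;
\item \emph{proper} if $\{\omega\in M:v\in Q,\ P(\omega)\le R\}$ is compact for every compact $Q$ and every $R$;
\item \emph{exact} if $P=0$ and $\pi(M)=\cF$;
\item \emph{faithful} if it is exact and, for every objective, its local minimizers project to local minimizers of BP.
\end{itemize}

An exact model is faithful if and only if $\pi:M\to\cF$ is open \cite{LKB}. Sufficiency is clear. Conversely, suppose that $V$ is a compact neighborhood of $\omega$ in $M$ and that $\pi(V)$ is not a neighborhood of $\pi(\omega)$ in $\cF$. For a smooth $F\le0$ with zero set $\pi(V)$, the point $\omega$ is a local minimizer and $\pi(\omega)$ is not.

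We call $\omega$ an \emph{$\varepsilon$-KKT point} if there are $\lambda\ge0$ and $\mu$, with $\lambda_i=0$ whenever $G_i(\omega)<0$, such that each of
\[
\|\nabla(F+P)+\nabla G\lambda+\nabla E\mu\|,\quad \|G_+\|+\|E\|,\quad {\rm dist}(\omega,M),\quad \sum_i|\lambda_iG_i|+\sum_i|\mu_iE_i|
\]
is at most $\varepsilon$ at $\omega$. For $\varepsilon=0$ this is a KKT point. The test is deliberately strict, since that makes the lower bound stronger.

\begin{defi}\label{scheme}
A \emph{scheme} is a sequence of models $(M_\nu,P_\nu)$ and tolerances $\varepsilon_\nu\ge0$ with the following properties.
\begin{itemize}
\item[(A1)] Each point of $\cF\cap U$ is a limit of points $\pi(\omega_\nu)$ with $\omega_\nu\in M_\nu$ and $P_\nu(\omega_\nu)$ bounded.
\item[(A2)] If, along a subsequence, $\omega_\nu\in M_\nu$, $P_\nu(\omega_\nu)$ is bounded and $\pi(\omega_\nu)\to v\in U$, then $v\in\cF$.
\item[(A3)] For each $\nu$, either $\varepsilon_\nu>0$, or the model is regular and proper.
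\end{itemize}
A point of $\cF\cap U$ is a \emph{limit point for} $F$ if it is the limit of the projections of $\varepsilon_\nu$-KKT points along a subsequence. The scheme is \emph{sound} if, for every objective, all limit points are weakly stationary.
\end{defi}

Conditions (A1) and (A2) say that the models approximate $\cF$. They allow relaxations, smoothings, penalties and constant sequences of exact reformulations. The number of variables may grow with $\nu$, and $\varepsilon_\nu$ may tend to zero at any speed.

\section{No scheme improves on C-stationarity}\label{main}
We need two lemmas, whose proofs are in the Appendix. The first is a variant of the classical deformation lemma.

\begin{lema}\label{deform}
Let $M$ be the feasible set of a regular model, and let $\Theta_1,\dots,\Theta_r$ be $C^1$ functions of $\omega$. Let $Z\subseteq M$ be compact and contain no KKT point of any convex combination of the $\Theta_i$. Let $O\supseteq Z$ be open in $M$. Then there is a homotopy $M\times[0,1]\to M$, starting at the identity, such that every $\Theta_i$ is nonincreasing along every track, every nonconstant track lies in $O$, and no track lies entirely in $Z$.
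\end{lema}

The $\varepsilon$-KKT conditions involve $F$ only through $\xi=\nabla F(v)$. Call $(v,\xi)$ a \emph{$\nu$-pair} if $v$ is the projection of an $\varepsilon_\nu$-KKT point of the $\nu$th model for an objective with gradient $\xi$ at $v$.

\begin{lema}\label{finite}
Consider a sound scheme. Let $\Gamma$ be a compact set of pairs $(v,\xi)$ such that $v\in\cF\cap U$ is not weakly stationary for the gradient $\xi$. Then there are only finitely many $v$ for which some $(v,\xi)\in\Gamma$ is a limit of $\nu$-pairs along a subsequence.
\end{lema}

\begin{thm}\label{lower}
Let $\bar v$ be a corner of type $\Delta$. For every sound scheme, there is a family $\Lambda$ of subsets of $\cI$ such that $\bar v$ is a limit point for every test objective with pattern in $\Lambda$, and the following hold.
\begin{itemize}
\item[\rm(i)] $\emptyset\in\Lambda$.
\item[\rm(ii)] For each maximal $\sigma\in\Delta$ and each $T\subseteq\cI\setminus\sigma$, some $J\in\Lambda$ satisfies $J\setminus\sigma=T$.
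\item[\rm(iii)] If $J\in\Lambda$, $i\ne j$ and $\{i,j\}\notin\Delta$, then another member of $\Lambda$ agrees with $J$ outside $\{i,j\}$.
\end{itemize}
\end{thm}

\begin{proof}
We attach a homology group to each pattern. Exact sequences force many of these groups to be nonzero, and a nonzero group forces KKT points.

Add an index $0$, put $c_0=\|s\|^2$ and $\cI_0=\cI\cup\{0\}$, and define the compact set
\[
Q=\{v\in U:\ \|e\|\le5,\ |c_j|\le5\ \ (j\in\cI_0)\}.
\]
For each maximal $\sigma\in\Delta$, let $\omega_\nu^\sigma$ be a sequence given by (A1) for the point with $c_j=2$ for $j\in\sigma$ and all other coordinates zero.

\medskip\noindent\emph{Step 1: Reduction to regular models.}
We modify the models so that:
\begin{itemize}
\item[(a)] they are regular and proper, $\omega_\nu^\sigma\in M_\nu$, and $P_\nu(\omega_\nu^\sigma)$ is bounded;
\item[(b)] (A2) holds for sequences with $v\in Q$;
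\item[(c)] for any objective, a KKT point with $v\in Q$ and $P_\nu\le\nu$ is an $\varepsilon_\nu$-KKT point of the original model.
\end{itemize}
Limit points, $\nu$-pairs and soundness will still refer to the original scheme.

If $\varepsilon_\nu=0$, nothing is changed. Otherwise put $\varepsilon=\min(\varepsilon_\nu,1/\nu)$ and $\psi=\|G_+\|^2+\|E\|^2$, drop all constraints, and replace $P_\nu$ by
\[
\tilde P=P_\nu+\eta\sqrt{1+\|w\|^2}+\frac\varepsilon2\log(1+\rho\psi).
\]
Choose $\eta\in(0,\varepsilon]$ so that the middle term is at most $1$ at the finitely many points $\omega_\nu^\sigma$. This gives (a).

The sets $\{v\in Q,\ \tilde P\le\nu\}$ lie in a compact set independent of $\rho$, and $\psi\to0$ uniformly on them as $\rho\to\infty$. So, for large $\rho$, each of their points $\omega$ has $\|G_+\|+\|E\|\le\varepsilon$ and lies within $\varepsilon$ of an originally feasible point $\omega'$ with $P_\nu(\omega')\le P_\nu(\omega)+1$. This gives (b).

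At a critical point of $F+\tilde P$, take $(\lambda,\mu)=\varepsilon\rho\,(G_+,E)/(1+\rho\psi)$. The stationarity residual is at most $\eta$, and the complementarity residual is $\varepsilon\rho\psi/(1+\rho\psi)\le\varepsilon$. This gives (c).

\medskip\noindent\emph{Step 2: Definition of $\Lambda$.}
For integers $R\ge2$, consider the following open subsets of $M_\nu$, which increase with $R$:
\begin{align*}
Y(R,\nu)&=\{\omega\in M_\nu:\ P_\nu<R,\ \|e\|<1,\ -1<c_j<4-1/R\ \ (j\in\cI_0)\},\\
Y_j(R,\nu)&=\{\omega\in Y(R,\nu):\ c_j>1+1/R\},\qquad j\in\cI .
\end{align*}
For disjoint $I,J\subseteq\cI$, put $Y_I=Y\cap\bigcap_{i\in I}Y_i$ and $Y^J=\bigcup_{j\in J}Y_j$. With $H_q$ denoting singular homology, define
\[
\cH_q(I,J)=\varinjlim_{R}\ \varinjlim_{\nu_0}\ \prod_{\nu\ge\nu_0}H_q\big(Y_I(R,\nu),\ Y_I(R,\nu)\cap Y^J(R,\nu)\big).
\]
Thus an element is represented by a sequence of classes at one level $R$. It is zero if, at some level $R'\ge R$, the classes vanish for all large $\nu$. We write $\cH(I,J)=0$ if these groups vanish for all $q$, and set
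\[
\Lambda=\{J\subseteq\cI:\ \cH(\emptyset,J)\ne0\}.
\]

Let $i\notin I\cup J$. The sequence of the triple $(Y_I,\ Y_I\cap Y^{J\cup i},\ Y_I\cap Y^J)$ and excision for open sets give a long exact sequence for each $R$ and $\nu$. Products and direct limits of abelian groups preserve exactness. So we obtain the exact sequence
\begin{equation}\label{les}
\cdots\to\cH_q(I\cup i,J)\to\cH_q(I,J)\to\cH_q(I,J\cup i)\to\cH_{q-1}(I\cup i,J)\to\cdots .
\end{equation}

\medskip\noindent\emph{Step 3: Proof of {\rm(i)--(iii)}.}
If $I\notin\Delta$, then (b) shows that $Y_I(R,\nu)$ is empty for fixed $R$ and large $\nu$. Hence $\cH(I,J)=0$.

Let $\sigma$ be maximal and $T\cap\sigma=\emptyset$. Then $Y_\sigma\cap Y^T$ is empty for large $\nu$ at every level, while $\omega_\nu^\sigma\in Y_\sigma(R,\nu)$ for some $R$ and all large $\nu$. The class of a point is nonzero in absolute homology. Therefore $\cH(\sigma,T)\ne0$, and likewise $\cH(\emptyset,\emptyset)\ne0$. The latter is (i).

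By \eqref{les}, if $\cH(I\cup i,J)\ne0$, then $\cH(I,J)\ne0$ or $\cH(I,J\cup i)\ne0$. Start from $(\sigma,T)$ and remove the elements of $\sigma$ from the first argument one at a time. This proves (ii).

For (iii), let $J_0=J\setminus\{i,j\}$. Since $\cH(\{i,j\},J_0)=0$, sequence \eqref{les} gives
\[
\cH(\{i\},J_0)\cong\cH(\{i\},J_0\cup j).
\]
Suppose that $J$ is the only member of $\Lambda$ in the two couples $(J_0,\ J_0\cup i)$ and $(J_0\cup j,\ J_0\cup\{i,j\})$. Applied to the couple not containing $J$, sequence \eqref{les} shows that the displayed groups vanish. Applied to the other couple, it then shows that its two groups $\cH(\emptyset,\cdot)$ are isomorphic. This is a contradiction.

\medskip\noindent\emph{Step 4: Patterns in $\Lambda$ give limit points.}
Let $F$ be a test objective with pattern $J$, and suppose that $\bar v$ is not a limit point for $F$. We show that $\cH(\emptyset,J)=0$.

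Put $\kappa_j=-1$ for $j\in J$ and $\kappa_j=1$ for $j\in\cI_0\setminus J$. Compose $F$ with the inverse of a stretching map and cut it off away from $Q$. This leaves $F$ unchanged near $\bar v$ and lets us assume that, on $Q$,
\[
\kappa_j\,\partial F/\partial c_j>0\quad(j\in\cI),\qquad s^T\nabla_sF(0,s,0)>0\quad(s\ne0).
\]
Then no $v\in\cF\cap Q$ other than $\bar v$ is weakly stationary for a gradient of the form
\begin{equation}\label{grad}
\xi=\nabla F(v)+\sum_{j\in\cI_0}\gamma_j\kappa_j\nabla c_j(v),\qquad\gamma\ge0 .
\end{equation}
Indeed, if $c_j(v)>0$ for some $j\in\cI$, the $c_j$-component of $\xi$ is nonzero. Otherwise $s\ne0$, and the $s$-component is nonzero.

Fix $R$, and put $a=\max_Q|F|$, $D=R+2a$ and $K=4RD$. Let $\Gamma$ consist of the pairs $(v,\xi)$ in \eqref{grad} with $v\in\cF\cap Q$, $\max_{j\in\cI_0}c_j(v)\ge1$ and all $\gamma_j\le K$. Let $V_0$ be the finite set given by Lemma \ref{finite}. Choose a $C^1$ function $\theta$ that vanishes on $(-\infty,1]$, is constant near each of the numbers $c_j(v)$ with $v\in V_0$ and $j\in\cI_0$, and satisfies
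\[
0\le\theta'\le1,\qquad 0\le(r-1)_+-\theta(r)\le1/(4R)\quad(r\in\R).
\]
Define $F_j=F+K\kappa_j\theta(c_j)$ for $j\in\cI_0$, and the compact set
\[
Z_\nu=\{\omega\in M_\nu:\ v\in Q,\ P_\nu\le D,\ c_j\le2\ \ (j\in J)\}.
\]

We claim that, for large $\nu$, the set $Z_\nu$ contains no KKT point for an objective that is a convex combination of $F$ and the $F_j$. Otherwise, by (b) and (c), there are $\nu$-pairs $(v_\nu,\xi_\nu)$ converging along a subsequence to some $(v^*,\xi^*)$ with $v^*\in\cF\cap Q$. Each $\xi_\nu$ has the form \eqref{grad} with $\gamma_j\le K\theta'(c_j(v_\nu))$. Either $c_j(v^*)<1$ for all $j\in\cI_0$, or $(v^*,\xi^*)\in\Gamma$ and so $v^*\in V_0$. In both cases $\gamma=0$ for large $\nu$. Thus $v^*$ is a limit point for $F$. Soundness gives $v^*=\bar v$, contrary to our assumption.

For large $\nu$, we can therefore apply Lemma \ref{deform} to the functions $F+P_\nu$ and $F_j+P_\nu$, with $Z=Z_\nu$ and $O=\{c_j<3\ (j\in J)\}$. Follow a track that starts in $Y(R,\nu)$, for as long as $v\in Q$. Along it, $-a\le F+P_\nu\le R+a$, and so $P_\nu\le D$. Since $F_j+P_\nu$ is nonincreasing, $\kappa_j\theta(c_j)$ increases by at most $D/K=1/(4R)$ between any two times. Consequently,
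\begin{equation}\label{almost}
\kappa_j(c_j-1)_+\ \mbox{ increases by at most $1/(2R)$ between any two times.}
\end{equation}
For $j\in\cI_0\setminus J$, this gives $c_j<4-1/(2R)$. For $j\in J$, the same bound follows from the choice of $O$. By (b), we also have $\|e\|<1$ and $c_j>-1$ once $\nu$ is large. So the track never reaches the boundary of $Q$, and it stays in $Y(R',\nu)$, where $R'$ is a fixed integer larger than $2R$ and $D$.

By \eqref{almost}, once $c_j>1+1/R$ for some $j\in J$, the track remains in $Y_j(R',\nu)$. This applies from the beginning to tracks that start in $Y^J(R,\nu)$. It applies eventually to every track, because a point of the track outside $Z_\nu$ must have $c_j>2$ for some $j\in J$. Hence the inclusion
\[
\big(Y(R,\nu),Y^J(R,\nu)\big)\to\big(Y(R',\nu),Y^J(R',\nu)\big)
\]
is homotopic, as a map of pairs, to a map into $Y^J(R',\nu)$. It induces zero in homology for all large $\nu$. Since $R$ was arbitrary, $\cH(\emptyset,J)=0$.
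\end{proof}

Say that a pattern \emph{occurs} if $\bar v$ is a limit point for some objective with that pattern.

\begin{thm}\label{kink}
Let $\bar v$ be a kink of order $k$.
\begin{itemize}
\item[\rm(i)] For every sound scheme, at least $2^k$ patterns occur.
\item[\rm(ii)] If exactly $2^k$ patterns occur for a sound scheme, they are those of C-stationarity. In that case $\bar v$ is a limit point for every test objective for which it is C-stationary.
\item[\rm(iii)] Every scheme has, for some objective, a limit point that is not M-stationary.
\end{itemize}
\end{thm}

\begin{proof}
All members of $\Lambda$ occur. A maximal $\sigma\in\Delta$ contains one index from each pair, so $|\cI\setminus\sigma|=k$. Theorem \ref{lower}(ii) gives $|\Lambda|\ge2^k$, which proves (i).

If exactly $2^k$ patterns occur, they form $\Lambda$, and $J\mapsto J\setminus\sigma$ is injective on $\Lambda$ for every maximal $\sigma$. Each index lies in some $\sigma$, so no two members of $\Lambda$ differ in just one index. By Theorem \ref{lower}(iii), $\Lambda$ is then closed under symmetric difference with each pair. As $\emptyset\in\Lambda$, it consists of the unions of pairs. This proves (ii).

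A scheme with only M-stationary limit points would be sound, and only the pattern $\emptyset$ could occur. This contradicts (i).
\end{proof}

In Example \ref{ex1} we can take $c_1=y$ and $c_{1'}=y-x$. The two objectives have the patterns $\{1'\}$ and $\{1,1'\}$. By Theorem \ref{lower}(ii) with $\sigma=\{1\}$ and $T=\{1'\}$, every sound scheme has the origin as a limit point for one of them.

\begin{rem}
Theorem \ref{lower} also covers linear bilevel programs, whose lower-level multipliers need not be unique. At a feasible simple vertex of the joint constraint polyhedron, the active slacks are coordinates $c$, and $\cF$ is a union of faces. If two distinct maximal faces $\sigma,\sigma'$ meet there, apply (ii) with $T=\{j\}$ and $j\in\sigma'\setminus\sigma$. For every sound scheme, this gives an open set of linear objectives for which the vertex is a limit point and has a feasible descent edge. Theorem \ref{kink} also holds, with the same proof, for general programs with equality and complementarity constraints under MPCC-LICQ.
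\end{rem}

\begin{rem}
Condition (A3) cannot be omitted, since exact KKT points of the relaxation in \cite{KS13} have M-stationary limits. Theorem \ref{kink} shows that no modification of such a relaxation prevents the loss observed in \cite{KS15}, however small the positive tolerances are.
\end{rem}

\section{The Wolfe relaxation attains the bound}\label{wolfe}
The first objective in Example \ref{ex1} shows that MDP$(t)$ and eMDP$(t)$ can have limits that are not C-stationary. The Wolfe relaxation does better. The MFCQ for a relaxed duality constraint goes back to \cite{OA}, and multipliers given by difference quotients are used in \cite{BZZ} for a different reformulation.

\begin{thm}\label{wdp}
Let $\bar v$ be a kink of order $k$, let $\nabla^2_{yy}f\succeq m_0I$ everywhere with $m_0>0$, and let $t_\nu\downarrow0$. For small $U$, the problems ${\rm WDP}(t_\nu)$ are regular and proper, and they form a scheme with $\varepsilon_\nu=0$. All its limit points are C-stationary. Hence exactly $2^k$ patterns occur.
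\end{thm}

\begin{proof}
Choose $U\subseteq\Omega$ so that lower-level linear independence and MPCC-LICQ hold on $\cF\cap U$, and so that some $\hat y$ satisfies $g_i(x,\hat y)\le-\delta<0$ for all $i$ and all $(x,y)\in U$. At a feasible point of WDP$(t)$, the vector $z$ minimizes $L(x,\cdot,u)$. Therefore
\[
\tfrac{m_0}2\|y-z\|^2-u^Tg(x,y)\le t,\qquad \delta\|u\|_1\le f(x,\hat y)-f(x,y)+t .
\]
These estimates give properness. They also show that, as $t\to0$, accumulation points have $z=y$ and satisfy the lower-level KKT conditions. This gives (A2). For (A1), take $z=y$ and the lower-level multiplier.

Consider the Fritz John conditions of WDP$(t)$. Let $\alpha_0$, $\alpha$ and $\zeta$ be the multipliers of the objective, the gap constraint and $g(x,y)\le0$. Since $\nabla^2_{zz}L$ is positive definite, the equation for $z$ forces the multiplier of $\nabla_zL=0$ to vanish. The other conditions are
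\begin{gather}
\alpha_0\nabla F(v)+\alpha\big[\nabla_vL(x,y,u)-\nabla_vL(x,z,u)\big]+\nabla g(v)(\zeta-\alpha u)=0,\label{fj1}\\
0\le\zeta\perp g(x,y)\le0,\qquad 0\le u\perp\alpha g(x,z)\le0,\label{fj2}
\end{gather}
where $-\alpha g(x,z)$ is the multiplier of $u\ge0$, and the gap equals $t$ if $\alpha>0$.

Let $\alpha_0=0$. If $\alpha>0$, then both $(z,u)$ and $(y,\zeta/\alpha)$ are KKT pairs of ${\rm P}_x$. The gap is then $0<t$, a contradiction. So $\alpha=0$, and the Slater point $\hat y$ gives $\zeta=0$. This proves the MFCQ.

Now take KKT points, with $\alpha_0=1$, whose projections converge to $v^*\in\cF\cap U$. Along a subsequence, $z\to y^*$ and $u\to u^*$, the multiplier at $v^*$. Put
\[
\lambda^L=\alpha(y-z),\qquad\lambda^g=\zeta-\alpha u,\qquad\lambda^u=\alpha\big(g(x,y)-g(x,z)\big).
\]
By \eqref{fj1} and the mean value theorem,
\begin{gather*}
\nabla F(v)+\big(\nabla_v(\nabla_yL)(v^*,u^*)+o(1)\big)\lambda^L+\nabla g(v)\lambda^g=0,\\
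\lambda^u=\big(\nabla_yg(v^*)+o(1)\big)^T\lambda^L .
\end{gather*}
By \eqref{fj2},
\[
\lambda_i^g\lambda_i^u=-\zeta_i\,\alpha g_i(x,z)-\alpha^2u_ig_i(x,y)\ge0 .
\]
If $g_i(v^*)<0$, then $\lambda_i^g=0$ eventually. If $u_i^*>0$, then eventually $\lambda_i^u=\alpha g_i(x,y)$, and this is nonzero only when $\zeta_i=0$. Thus $|\lambda_i^u|\le|\lambda_i^g|\,|g_i(x,y)|/u_i=o(\|\lambda^g\|)$.

If $(\lambda^L,\lambda^g,\lambda^u)$ were unbounded, a normalized limit would be a nonzero solution of \eqref{weak} with $\nabla F=0$, contrary to MPCC-LICQ. So it has an accumulation point, which proves C-stationarity. The count follows from Theorem \ref{kink}.
\end{proof}

\section{Exact reformulations satisfying the MFCQ}\label{exact}
If a regular model describes $\cF$ exactly, its KKT conditions are weaker still.

\begin{thm}\label{exthm}
Let $\bar v$ be a kink, and consider a regular exact model.
\begin{itemize}
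\item[\rm(i)] If the model is proper and $\bar v$ is A-stationary, some point above $\bar v$ is a KKT point.
\item[\rm(ii)] If the model is faithful and $\bar v$ is weakly stationary, every feasible point above $\bar v$ is a KKT point.
\end{itemize}
\end{thm}

\begin{proof}
Let $\bar\omega\in M$ lie above $\bar v$, and suppose that it is not a KKT point. By the MFCQ, there is a direction $d$ tangent to $\{E=0\}$ along which $F$ and all active $G_i$ have negative derivatives. In a $C^1$ chart of $\{E=0\}$, short translations along $d$ keep all points of $M$ near $\bar\omega$ feasible. Write a dot for the derivative along $d$ at $\bar\omega$. Then $\dot e=0$ and $\dot c\ge0$, and weak stationarity gives
\begin{equation}\label{desc}
\sum_{j\in\cI}\frac{\partial F}{\partial c_j}(\bar v)\,\dot c_j=\dot F<0 .
\end{equation}
Suppose that $\bar\omega$ is a limit of points of $M$ with $\supp c=\sigma$, where $\sigma$ is maximal. Then $\dot c_j=0$ for $j\notin\sigma$. Otherwise, a short translation of one of these points would be feasible and have support containing $\sigma\cup j$.

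In (i), choose a maximal $\sigma$ with $\partial F/\partial c_j(\bar v)\ge0$ for $j\in\sigma$. Exactness and properness provide such a limit $\bar\omega$, and \eqref{desc} is impossible there. In (ii), openness makes every $\bar\omega$ such a limit for every $\sigma$. So $\dot c=0$, and \eqref{desc} is again impossible.
\end{proof}

\begin{rem}\label{sharp}
Both statements are sharp. Stein's lifting \cite{Stein},
\[
e=0,\qquad c_i=(w_i)_+^2,\qquad c_{i'}=(-w_i)_+^2 ,
\]
is regular, proper and faithful, and its KKT points are weakly stationary. The model
\[
e=0,\qquad c_i=w_ir_i,\qquad c_{i'}=(1-w_i)r_i,\qquad w_i(1-w_i)=0,\qquad r_i\ge0
\]
is regular, proper and exact. Its feasible set is the disjoint union of the $2^k$ pieces of $\cF\cap U$, so its KKT points are A-stationary.
\end{rem}

\section{Existence of equivalent reformulations satisfying the MFCQ}\label{exist}
We now drop convexity and nondegeneracy, and ask when a regular faithful model exists globally. \emph{Definable} refers to any fixed o-minimal structure on the real field. One such structure contains all functions given by finite formulas in the arithmetic operations, $\max$, $\exp$ and $\log$. The set $\cF$ is definable if $f$, $g$ and $\Omega$ are.

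From \cite{vdD} we use triangulation, $C^1$ cell decomposition, Hardt's triviality theorem, and the inequality $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$. We also use a theorem of Paw\l ucki \cite{Paw}: for every compact definable $A$ and every finite $r\ge1$, there are a finite simplicial complex $K$ and a definable homeomorphism $|K|\to A$ that has a definable $C^r$ extension to a neighborhood of $|K|$.

\begin{defi}
A finite simplicial complex is \emph{unbranched} if each connected component is a normal pseudomanifold with boundary. This means that, in each component:
\begin{itemize}
\item all maximal simplices have the same dimension $d$;
\item each simplex of dimension $d-1$ lies in at most two of them;
\item any two maximal simplices containing a simplex $\sigma$ are joined by a chain of maximal simplices containing $\sigma$, in which consecutive members share a face of dimension $d-1$.
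\end{itemize}
A compact definable set is unbranched if it has an unbranched definable triangulation.
\end{defi}

\begin{lema}\label{nec}
Let $A$ be compact and definable. Suppose that each point of $A$ is in the image of a continuous, definable, open map from a Euclidean open ball to $A$. Then every definable triangulation $K$ of $A$ is unbranched.
\end{lema}

\begin{proof}
Identify $A$ with $|K|$ and fix a simplex $\sigma$. Take such a map $\phi$ on a ball $B\subseteq\R^N$ whose image meets the relative interior of $\sigma$. After shrinking $B$, the image lies in the open star of $\sigma$. For $\tau\supseteq\sigma$, let $B_\tau$ be the preimage of the relative interior of $\tau$. If $\tau\subsetneq\tau'$, openness gives $B_\tau\subseteq\overline{B_{\tau'}}\setminus B_{\tau'}$. So all these sets are nonempty, and $\dim B_\tau<\dim B_{\tau'}$.

Let $Z$ be the union of those $B_\tau$ for which $\tau$ has codimension at least two in some simplex. It is closed in $B$ and has dimension at most $N-2$, so $B\setminus Z$ is connected. Call the remaining nonmaximal simplices containing $\sigma$ \emph{walls}. Every simplex that properly contains a wall is maximal and has one dimension more.

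Group the maximal simplices containing $\sigma$ into classes joined by chains through walls. Each class, together with its walls, has a nonempty open preimage, and these preimages partition $B\setminus Z$. So there is only one class. As $\sigma$ was arbitrary, the first and third conditions follow.

Now let $\sigma$ have dimension $d-1$. Then $B\setminus B_\sigma$ is the disjoint union of the open sets $B_\tau$ with $\tau\supsetneq\sigma$, and each of them accumulates at every point of $B_\sigma$. Near some point, $B_\sigma$ is a $C^1$ submanifold of positive codimension. Its complement has at most two local components there, so there are at most two such $\tau$.
\end{proof}

For the converse, realize a complex $K$ with vertex set $V$ through
\[
C(K)=\{\lambda\in\R^V_+:\ \supp\lambda\in K\cup\{\emptyset\}\},\qquad |K|=\{\lambda\in C(K):\ \|\lambda\|_1=1\}.
\]
A map from some $\R^N$ to a set $A$ is \emph{good} if it is semialgebraic, of class $C^r$, and open as a map to $A$.

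\begin{lema}\label{suf}
If $K$ is connected and unbranched, there are good maps onto $|K|$ and onto $C(K)$.
\end{lema}

\begin{proof}
We give two constructions and then argue by induction.

\emph{Coning.} Let $\phi:\R^N\to|K|$ be good and onto. For $(p,s,t)\in\R^N\times\R\times\R$, put $\varrho=\|p\|^2+s^2$, $\chi(t)=t+\sqrt{1+t^2}$, and
\[
\Phi(p,s,t)=\chi(t)\,\varrho^{\,q}\,\phi(p/\varrho)\quad(\varrho>0),\qquad\Phi(0,0,t)=0 .
\]
The derivatives of $\phi(p/\varrho)$ up to order $r$ are continuous and semialgebraic for $\varrho>0$. They therefore grow at most polynomially as $\varrho\to0$, and $\Phi$ is $C^r$ for a large integer $q$.

On $\{\varrho>0\}$, the map $(p,s,t)\mapsto(\chi(t)\varrho^q,\,p/\varrho,\,s/\varrho)$ is a homeomorphism onto $(0,\infty)\times(\R^{N+1}\setminus0)$. So $\Phi$ is open there and covers $C(K)\setminus0$.

It remains to check openness at $(0,0,t)$. Since $\phi$ is open and $|K|$ is compact, $\phi$ maps some bounded set $D$ onto $|K|$. Given a small $\lambda\in C(K)\setminus0$, define $\varrho$ by $\chi(t)\varrho^q=\|\lambda\|_1$, and pick $a\in D$ with $\phi(a)=\lambda/\|\lambda\|_1$. Then $p=\varrho a$ and $s=(\varrho-\varrho^2\|a\|^2)^{1/2}$ give $\Phi(p,s,t)=\lambda$, and $(p,s)\to0$ as $\lambda\to0$. Hence $\Phi$ is a good map onto $C(K)$.

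\emph{Gluing.} Let $\phi$ and $\psi$ be good maps to $|K|$ whose images intersect. The intersection is open, so it meets the relative interior $\tau^\circ$ of a maximal simplex. After translating the arguments, both maps send the ball of some radius $\delta$ about $0$ into $\tau^\circ$. Let $\beta:\R\to[0,1]$ be semialgebraic and $C^r$, with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. Put
\[
h_t(p)=\frac{p}{\sqrt{1+\beta(t+1)\|p\|^2/\delta^2}},\qquad
\Psi(p,p',t)=(1-\beta(t))\,\phi(h_t(p))+\beta(t)\,\psi(h_{1-t}(p')).
\]
Each $h_t$ is an open embedding. It is the identity for $t\le-1$, and its image lies in the ball of radius $\delta$ for $t\ge0$. Whenever both weights are positive, $\Psi$ is thus a convex combination of points of $\tau^\circ$. So $\Psi$ maps into $|K|$.

For fixed $t$, the map $\Psi$ is open in whichever of $p,p'$ has positive weight, the other being held fixed. Hence $\Psi$ is good. Taking $t=-1$ and $t=2$ shows that its image contains those of $\phi$ and $\psi$.

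\emph{Induction.} By coning, it suffices to find a good map onto $|K|$. This is trivial if $K$ is a point, so let $\dim K\ge1$. The link $K_i$ of a vertex $i$ is either connected and unbranched of smaller dimension, or consists of two points. In the first case, induction gives a good map onto $C(K_i)$. In the second, use $t\mapsto(t_+^{r+1},(-t)_+^{r+1})$.

Let $\mathbf e_i$ be the $i$th unit vector. The map $\mu\mapsto(\mathbf e_i+\mu)/(1+\sum_j\mu_j)$ is a homeomorphism from $C(K_i)$ onto the open star of $i$. So each open star is the image of a good map to $|K|$. The stars cover the connected set $|K|$, and we can glue these maps one at a time.
\end{proof}

\begin{thm}\label{class}
Let $\cF$ be nonempty, compact and definable. The following are equivalent.
\begin{itemize}
\item[\rm(i)] {\rm BP} has a regular faithful model with definable constraint functions.
\item[\rm(ii)] $\cF$ is unbranched.
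\item[\rm(iii)] For every finite $r\ge1$, each connected component of $\cF$ is the image of some $\R^N$ under a definable $C^r$ map that is open as a map to $\cF$.
\end{itemize}
In particular, for connected $\cF$, either there is no model as in {\rm(i)}, or {\rm BP} is globally and locally equivalent to an unconstrained problem $\min_wF(\Phi(w))$.
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Fix $\omega\in M$. Choose a definable $C^1$ chart of $\{E=0\}$ whose last coordinate direction is an MFCQ direction at $\omega$. By the implicit function theorem, $M$ is locally the epigraph of a continuous definable function $\varphi$, or the whole chart if no inequality is active. The map $(p,t)\mapsto(p,\varphi(p)+|t|)$ is open onto the epigraph. Since $\pi$ is open and onto $\cF$, Lemma \ref{nec} applies.

(ii)$\Rightarrow$(iii). By Lemmas \ref{suf} and \ref{nec}, every definable triangulation of $\cF$ is unbranched. Take the triangulation of Paw\l ucki, and compose it with the maps of Lemma \ref{suf}.

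(iii)$\Rightarrow$(i). Let $\Phi_1,\dots,\Phi_b$ be the maps. By adding unused variables, we may assume that they have the same domain. Let $\ell_1,\dots,\ell_b$ be polynomials with $\ell_i(j)=\delta_{ij}$. The equations
\[
v=\sum_i\ell_i(t)\Phi_i(w),\qquad\prod_i(t-i)=0
\]
have linearly independent gradients at all solutions, and $\pi$ is open and onto $\cF$.
\end{proof}

The obstruction already appears in the linear case.

\begin{ex}
Let $\Omega=[-1,1]\times\R^2$ and
\[
S(x)=\arg\min\{y_2:\ 0\le y_1\le1,\ y_2\ge0,\ y_2\ge y_1-x\}.
\]
Slater's condition holds for every $x$. We have $S(x)=[0,x]\times\{0\}$ for $x\ge0$ and $S(x)=\{(0,-x)\}$ for $x<0$. So $\cF$ is a triangle with a segment attached, and it is not unbranched. No definable reformulation of this program, of any size, is both regular and faithful.
\end{ex}

On the other hand, the condition holds for two broad classes.

\begin{cor}
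Let the data be definable, and let $\Omega=X\times\R^m$ with $X$ nonempty, compact and convex. A definable regular faithful model exists in each of the following cases.
\begin{itemize}
\item[\rm(i)] $S$ is single-valued and continuous on $X$.
\item[\rm(ii)] The function $f(x,\cdot)$ is convex, the lower-level feasible sets are nonempty, compact, convex and continuous in $x$, and $f$ is replaced by $f-a^Ty$ with $a$ outside a definable set of dimension less than $m$.
\end{itemize}
\end{cor}

\begin{proof}
The set $X$ is definably homeomorphic to a closed ball, so it satisfies the hypothesis of Lemma \ref{nec}. In case (i), $\cF$ is definably homeomorphic to $X$.

In case (ii), let $\cF_a$ be the feasible set, which is compact, and put $T=\{(x,y,a):(x,y)\in\cF_a\}$. Minty's map $(x,y,a)\mapsto(x,y+a)$ is a definable homeomorphism from $T$ onto $X\times\R^m$; its inverse is given by the proximal map of ${\rm P}_x$. By Hardt's theorem, each $a$ outside a definable set of smaller dimension has an open neighborhood $W$ over which $T$ is definably homeomorphic to $\cF_a\times W$. The projection onto $\cF_a$ is open, so Lemma \ref{nec} applies. Theorem \ref{class} finishes both cases.
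\end{proof}

\section{Conclusions}\label{concl}
The aims behind the duality-based reformulations cannot be met together by any choice of dual problem or extra variables. For compact definable feasible sets, local equivalence and the MFCQ are compatible in a definable model exactly when the set is unbranched. Whenever both hold, the KKT conditions accept every weakly stationary kink. Giving up local equivalence improves the guarantee to A-stationarity. Giving up exactness improves the number of sign patterns to $2^k$. This is optimal and is attained by the Wolfe relaxation.

These results have limits. The lower bound concerns first-order conditions, and constraints and penalty terms that do not depend on the upper-level objective. Stronger guarantees remain possible by using second-order conditions, as in \cite{Sch}, or by keeping the complementarity structure exact, as in \cite{BZZ}. Also, the construction in Theorem \ref{class} starts from a triangulation of $\cF$, and we do not claim that it is efficient.

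\section*{Appendix: Proofs of Lemmas \ref{deform} and \ref{finite}}

\begin{proof}[Proof of Lemma \ref{deform}]
Let $\omega\in Z$. By Motzkin's theorem of the alternative and the MFCQ, there is a direction $d$ tangent to $\{E=0\}$ along which all $\Theta_i$ and all active $G_i$ have negative derivatives. In a $C^1$ chart of $\{E=0\}$, these derivatives remain negative on a neighborhood of $\omega$. Shrink it so that the inactive constraints remain inactive and its feasible points lie in $O$.

Let $\chi\ge0$ be continuous and positive at $\omega$, with sufficiently small compact support and small maximum. In the chart, $(\omega',t)\mapsto\omega'+t\chi(\omega')d$ defines a homotopy of $M$, equal to the identity elsewhere. Each nonconstant track lies in $O$, and every $\Theta_i$ strictly decreases along it.

Finitely many of the sets $\{\chi>0\}$ cover $Z$. Run the corresponding homotopies one after another, and let $\phi$ be the final map. Every point of $Z$ moves at some stage, so $\Theta_1\circ\phi<\Theta_1$ on $Z$. By compactness, $\Theta_1\circ\phi\le\Theta_1-\gamma$ on $Z$ for some $\gamma>0$. Repeat the whole homotopy more than $(\max_Z\Theta_1-\min_Z\Theta_1)/\gamma$ times. Then no track stays in $Z$.
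\end{proof}

\begin{proof}[Proof of Lemma \ref{finite}]
Suppose that there are infinitely many such points. Compactness and a diagonal argument give $(v^*,\xi^*)\in\Gamma$ and $\nu_i$-pairs $(v_i,\xi_i)\to(v^*,\xi^*)$ with $\nu_i\uparrow\infty$ and
\[
0<\|v_{i+1}-v^*\|<\|v_i-v^*\|/4 .
\]
The closed balls about $v_i$ of radius $r_i=\|v_i-v^*\|/2$ are disjoint and do not contain $v^*$. Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Put
\[
F(v)=(\xi^*)^Tv+\sum_i\chi\Big(\frac{v-v_i}{r_i}\Big)(\xi_i-\xi^*)^T(v-v_i).
\]
The $i$th summand has $C^1$ norm $O(\|\xi_i-\xi^*\|)$, and the supports are disjoint. So the series converges in $C^1$, with $\nabla F(v_i)=\xi_i$ and $\nabla F(v^*)=\xi^*$. Thus $v^*$ is a limit point for $F$ that is not weakly stationary. This contradicts soundness.
\end{proof}

\end{document}
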